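# The Computational Optimality of Behavior Regularized Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior regularization is a cheap way to control extrapolation error in offline reinforcement learning (RL). Pessimism has far better statistical guarantees, but is known to be efficient only in special models. We show that this advantage is in general out of reach of polynomial-time algorithms, even when the only departure from a linear MDP is that a probability is clipped to $[0,1]$.

Let $J_B$ be the best importance-weighted return when trajectory weights are clipped at $B$. A behavior regularized value iteration attains $J_B$ with time and data polynomial in $B$. Conversely, assuming subexponential hardness of Learning with Errors, every tabular problem can be embedded in this model so that no polynomial-time learner with $n$ trajectories noticeably exceeds $J_n$. For a fixed horizon $H$, matching a policy of concentrability $C$ to accuracy $\varepsilon$ takes $\tilde O(C/\varepsilon^2)$ trajectories with unlimited computation. In polynomial time it takes at least order $(C/\varepsilon)^H$, and behavior regularization needs $\tilde O(C^H/\varepsilon^{H+3})$.

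## Introduction

Offline RL learns a policy from logged trajectories, with no further access to the environment. Its central difficulty is extrapolation error: values are estimated poorly where data are scarce, and policy optimization is drawn to those mistakes (Fujimoto, Meger, and Precup 2019).

There are two main remedies. *Behavior regularization* keeps the action probabilities of the learned policy close to those of the behavior policy (Wu, Tucker, and Nachum 2019). *Pessimism* lowers the values of poorly covered states and actions (Kumar et al. 2020; Jin, Yang, and Wang 2021). Theory favors pessimism. It competes with any policy whose states and actions are covered one step at a time, even if the behavior policy almost never follows that policy for a whole episode (Xie et al. 2021). This ability is often called stitching. With general function approximation, however, it requires optimizing over all critics consistent with the data.

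Zhang and Tan (2024) seek reliable improvement at low computational cost. Their iTRPO method reshapes the reward with the log-probability ratio between the learned and behavior policies, and they argue that its effect resembles pessimism. Their guarantee still assumes that all policies are covered. This raises a question about the whole approach. *How much is lost by looking only at probability ratios, compared with the best efficient algorithm?*

We show that, in the worst case, little is lost. We study a simple nonlinear model in which Bellman completeness holds, regression is efficient, and the behavior policy is known. We give an efficient algorithm that monitors the cumulative probability ratio. We then prove that its guarantee cannot be improved, beyond a polynomial change in sample size, for any underlying tabular problem. Finally, we determine the sample complexity of efficient learning under single-policy coverage, up to an additive constant in the exponent. The lower bounds apply to all polynomial-time algorithms, whatever networks, ensembles, penalties or trust regions they use.

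## Background

We consider episodic MDPs with horizon $H\ge2$ and a fixed initial state $s_1$. At step $h$ the agent chooses $a_h$ from a finite set $\mathcal A_h$ and moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. The final outcome $s_{H+1}$ is a reward $R\in\{0,1\}$, and $J(\pi)=\mathbb E_\pi R$. Policies may depend on the history. We write $A=\max_h|\mathcal A_h|$ and $N=\prod_h|\mathcal A_h|$.

### Offline Reinforcement Learning

The learner receives $n$ independent trajectories from a Markov behavior policy $\pi_\beta$, whose probabilities it can evaluate. We abbreviate $\mathbb E_{\pi_\beta}$ to $\mathbb E_\beta$. Let $\mu_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. The *concentrability* of $\pi$ is
$$C_\pi=\max_h\big\|d\mu_h^\pi/d\mu_h^{\pi_\beta}\big\|_\infty .$$

Let $\sigma(t)=\min\{1,\max\{0,t\}\}$.

**Definition 1.** *In a clipped linear MDP, a state $s=(z,x)$ consists of one of $Z$ labels and a feature vector $x\in\mathbb R^d$ with $\|x\|\le1$. For each $(h,z,a)$ there are an unknown vector $\theta$ with $\|\theta\|\le d$ and two unknown distributions $\nu^0,\nu^1$ such that*
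$$P_h(\cdot|z,x,a)=\big(1-\sigma(\langle\theta,x\rangle)\big)\,\nu^0+\sigma(\langle\theta,x\rangle)\,\nu^1 .$$

Let $\mathcal F$ consist of the functions that, for each $(z,a)$, have the form $u+(v-u)\sigma(\langle\theta,x\rangle)$ with $u,v\in[0,1]$ and $\|\theta\|\le d$. The backup $P_hf$ of every $[0,1]$-valued function $f$ lies in $\mathcal F$, so $\mathcal F$ is Bellman complete. If the clipping is never active, the model is a linear MDP, where pessimism is efficient (Jin, Yang, and Wang 2021).

Let $\Pi$ be the set of policies that are greedy at each step for some member of $\mathcal F$, with a fixed tie-breaking rule. It contains an optimal policy. It also contains every deterministic Markov policy that depends only on labels.

### Behavior Regularization in Offline RL

The cumulative probability ratio of a policy is
$$W_h^\pi=\prod_{t\le h}\frac{\pi(a_t|s_1,a_1,\dots,s_t)}{\pi_\beta(a_t|s_t)},\qquad W_0^\pi=1.$$
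KL-based behavior regularization penalizes $\mathbb E_\pi\log W_H^\pi$. We instead cap the ratio. For $B\ge1$, the *clipped value* is
$$J_B=\sup_\pi\ \mathbb E_\beta\big[\min\{W_H^\pi,B\}\,R\big]. \tag{1}$$
It gives no credit for stitching: a trajectory counts at most $B$ times as much as it does under the behavior policy.

## Method

We first relate the clipped value to concentrability, and then give an algorithm that attains it.

### A Lower Bound on the Clipped Value

**Lemma 1.** *Let $\pi$ be Markov with $C_\pi\le C$, let $\varepsilon\in(0,1)$, and put $B=C(C/\varepsilon)^{H-1}$. Then $J_B\ge J(\pi)-\varepsilon$.*

The proof is in Appendix A.1. This budget looks wasteful beside $C$, but Theorem 3 shows that efficient algorithms cannot avoid a cost of this form.

### Ratio Budget Approach

Fix $B\ge1$ and $\varepsilon\in(0,1)$. Our policy carries a counter $w$, initially $1$, on the grid
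$$\mathcal W=\{(1+1/H)^j:j\in\mathbb Z\}\cap[\varepsilon,eB].$$
In state $s$ it draws an action $a$ and a new counter $w'\in\mathcal W$ with probabilities $p(a,w')\ge0$ that satisfy
$$\sum_{a,w'}p(a,w')\le1,\qquad \sum_{w'}p(a,w')\frac{w}{w'}\le\pi_\beta(a|s)\quad\text{for all }a. \tag{2}$$
With the remaining probability it *stops*, which means that it follows $\pi_\beta$ from then on.

If each action is paired with a single $w'$, the second constraint reads $w'\ge w\,p(a)/\pi_\beta(a|s)$. The counter thus tracks the cumulative ratio, and (2) is a trust region on the whole trajectory.

Split the data into $H$ equal blocks and set $\hat V_{H+1}=R$. For $h=H,\dots,1$, perform two steps.

1. For each $w'\in\mathcal W$, regress $\hat V_{h+1}(s_{h+1},w')$ on $(s_h,a_h)$ to obtain $\hat Q_h(\cdot,\cdot,w')$. Use block $h$, the procedure of Lemma 2 below, and the weights
$$\omega_h=\min\Big\{eB,\ \prod_{t\le h}\pi_\beta(a_t|s_t)^{-1}\Big\}.$$
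2. Define $\hat V_h(s,w)$ as the maximum of $\sum_{a,w'}p(a,w')\hat Q_h(s,a,w')$ subject to (2).

The output $\hat\pi$ plays the maximizer of this small linear program. It never estimates uncertainty or state densities.

**Lemma 2.** *Let $(s,a,\omega,y)$ be random, with $\omega\ge0$, $\mathbb E\omega^2\le\Omega$, $y\in[0,1]$, and $\mathbb E[y|s,a,\omega]=g(s,a)$ for some $g\in\mathcal F$. From $n\ge2$ independent copies, one can compute in polynomial time a $[0,1]$-valued $\hat g$ with*
$$\mathbb E[\omega(\hat g-g)^2]=O\Big(d\sqrt{ZA\,\Omega\log n/n}\Big).$$
*The expectation includes the sample.*

**Theorem 1.** *The algorithm runs in polynomial time. There is a factor $L=\mathrm{poly}(d,Z,A,H,\log(eB/\varepsilon))$ such that, in every clipped linear MDP,*
$$n\ge L\,B\min\{B,N\}/\varepsilon^4\quad\Longrightarrow\quad\mathbb EJ(\hat\pi)\ge J_B-2\varepsilon .$$
*In particular, with $B$ as in Lemma 1, $LN\,C^H/\varepsilon^{H+3}$ trajectories give $\mathbb EJ(\hat\pi)\ge J(\pi)-3\varepsilon$ for every Markov $\pi$ with $C_\pi\le C$.*

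See Appendices A.2 and A.3. The proof uses the model only through Lemma 2, so it carries over to other models with a regression procedure.

## Theoretical Analysis

We now compare Theorem 1 with all other algorithms. With unlimited computation one can do far better, by the argument of Xie et al. (2021), which we recall in Appendix A.4.

**Proposition 1.** *A computationally unbounded learner satisfies, in every clipped linear MDP and for every $\pi\in\Pi$,*
$$\mathbb EJ(\hat\pi)\ge J(\pi)-\mathrm{poly}(d,Z,A,H)\sqrt{C_\pi\log n/n}.$$

Our lower bounds rest on Learning with Errors (LWE; Regev 2009). Let $q$ be the least prime with $q\ge m^4$. An LWE sample with key $k\in\mathbb Z_q^m$ is $(u,\langle u,k\rangle+e\bmod q)$. Here $u\in\mathbb Z_q^m$ is uniform, and $e$ is an $\mathcal N(0,m^2)$ variable rounded to the nearest integer.

**Assumption 1 (Subexponential LWE).** *There is $\xi\in(1/2,1)$ such that, for all large $m$, no circuit of size $2^{m^\xi}$ distinguishes LWE samples with a common uniform key from uniform samples with advantage $m^{-2}$.*

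The best known attacks take time $2^{\Theta(m)}$. Assumptions of this kind also underlie the hardness results for noisy halfspaces (Diakonikolas et al. 2022; Tiegel 2023).

A *learner of size $T$* is a randomized Boolean circuit with $T$ gates that reads the data and outputs the first action of its policy. Its later actions may be chosen in any way. Every algorithm that trains and acts in polynomial time gives a learner of polynomial size.

Throughout this section, Assumption 1 holds, $c$ is an arbitrary constant, $d$ is sufficiently large in terms of $c$, and $1\le n\le d^c$.

**Theorem 2.** *Let $M$ be any tabular MDP with $Z$ states, horizon $H$ and any Markov behavior policy. Let $\varepsilon\in(0,1)$ satisfy $H/\varepsilon\le\log^2d$. There is a family of clipped linear MDPs with dimension $d$, with $O(ZH^2/\varepsilon)$ labels, and with one additional first step offering $O(1/\varepsilon)$ actions. Its members share a behavior policy that depends only on labels, and the following hold.*

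*(a) In every member, some first action leads to a copy of $M$. For every $B$, the member's clipped value at some level $O(B/\varepsilon)$ is at least $J_B(M)$. Every deterministic Markov policy $\pi$ of $M$ gives a policy in $\Pi$ with the same value and with concentrability $O(C_\pi H^2/\varepsilon^3)$.*

*(b) Every learner of size $d^c$ that uses $n$ trajectories satisfies, on some member,*
$$\mathbb EJ(\hat\pi)\le J_n(M)+\varepsilon .$$

The proof is in Appendices A.5–A.7. On this family, unbounded pessimism reaches the value of any such policy $\pi$ once $n\ge C_\pi\cdot\mathrm{poly}$. No efficient learner can guarantee more than $J_n(M)+\varepsilon$. Our algorithm attains $J_B(M)-2\varepsilon$ for
$$B=\max\{\sqrt n,\ n/N\}/\mathrm{poly}.$$
So for every $M$, the clipped value describes what efficient learners can secure on the embedded problem, up to a polynomial change in $n$. When $N$ is polynomial, the change is only a fixed polynomial factor.

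The same limit applies to data-driven performance lower bounds, which are the usual route to guaranteed policy improvement.

**Corollary 1.** *In the setting of Theorem 2, suppose a circuit of size $d^c$ maps $n$ trajectories to a number $\ell$. Suppose that, on every clipped linear MDP with these labels, actions and behavior policy, $\ell$ is at most the optimal value with probability at least $1-\varepsilon$. Then on some such MDP with property (a),*
$$\Pr\big[\ell>J_{n/\varepsilon}(M)+\varepsilon\big]\le4\varepsilon .$$

A direct construction avoids the loss of concentrability in (a) and gives the worst-case rate.

**Theorem 3.** *Let $2\le H\le\log^2d$, $C\ge4$ and $0<\varepsilon\le1/8$, and suppose that*
$$n\le\Big(\frac{C}{32H\varepsilon}\Big)^H .$$
*There is a family of clipped linear MDPs with $A=3$, $Z\le H+3$ and a common behavior policy, each having an optimal policy $\pi^*\in\Pi$ with $C_{\pi^*}\le C$. Every learner of size $d^c$ has $\mathbb EJ(\hat\pi)<J(\pi^*)-\varepsilon$ on some member.*

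The proof is in Appendix A.8. Fix $H$, and take $C$ or $1/\varepsilon$ to be a large power of $d$. It follows that no polynomial-time algorithm has sample complexity $\mathrm{poly}(d)\,C^a\varepsilon^{-b}$ with $a<H$ or $b<H$. Theorem 1 attains $a=H$ and $b=H+3$, up to logarithms, whereas Proposition 1 has $a=1$ and $b=2$.

Taking $H=\lfloor\log^2d\rfloor$, $C=4$ and $\varepsilon=1/(16H)$ also rules out any algorithm with running time $\mathrm{poly}(d,Z,A,H,C,1/\varepsilon)$.

## Related Work

Huang et al. (2025) show that $\chi^2$ regularization achieves single-policy guarantees in contextual bandits. Liu (2026) studies KL-regularized tabular MDPs and bounds how well the reference policy covers the regularized optimum. Efficient offline algorithms are known under linear structure (Jin, Yang, and Wang 2021; Zheng 2026). None of these results limits what efficient algorithms can achieve.

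The closest hardness result is due to Golowich, Moitra, and Rohatgi (2024). They separate reward-free exploration from regression cryptographically, and observe that offline RL under all-policy coverage does reduce to regression. Kane et al. (2022) prove a computational-statistical gap for RL with linear optimal values. Our results concern offline RL under single-policy coverage, and they identify the value and sample size available in polynomial time (Table 1).

Foster et al. (2022) and Jia et al. (2024) prove information-theoretic lower bounds without Bellman completeness, and Jajoo (2026) does so for partially observed problems. We share with these works the idea of states that the learner cannot tell apart. In our model the states are observed and completeness holds, so the obstruction is purely computational.

| | Pessimism | Any efficient learner | Ratio budget (ours) |
|---|---|---|---|
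| Time | unrestricted | polynomial | polynomial |
| Governing quantity | $C_\pi$ | $J_n$ | $J_B$ |
| Trajectories, fixed $H$ | $\tilde O(C/\varepsilon^2)$ | $\Omega(C^H/\varepsilon^H)$ | $\tilde O(C^H/\varepsilon^{H+3})$ |

Table 1: Guarantees in clipped linear MDPs, omitting fixed polynomials in $d,Z,A$.

Several of our tools are borrowed. Clipped importance weights are classical (Ionides 2008), and budget counters appear in constrained RL (Carrara et al. 2019). Lemma 2 adapts the matching loss for a single neuron (Auer, Herbster, and Warmuth 1995; Kakade et al. 2011). Lemma 3 follows the use of polynomial thresholds in hardness proofs for halfspaces (Daniely 2016; Diakonikolas et al. 2022; Tiegel 2023). The compression of histories in Appendix A.7 uses promised values (Spear and Srivastava 1987).

## Conclusion

Under subexponential LWE, one clipped linear unit is enough to put the statistical advantage of pessimism beyond polynomial time. What efficient learners can guarantee is then governed by the cumulative probability ratio, and behavior regularization attains it up to polynomial changes in sample size.

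These are worst-case statements, and they do not preclude stitching in more structured environments. Our upper bound uses a known behavior policy and a ratio budget, and we do not claim it for the KL penalty of iTRPO. The factor $\min\{B,N\}$, the three extra powers of $1/\varepsilon$, and the factor $H^H$ between Theorems 1 and 3 remain open.

## Appendix

### A.1 Proof of Lemma 1

Let $\rho_h=\pi(a_h|s_h)/\pi_\beta(a_h|s_h)$. Since $s_1$ is fixed, $\rho_1\le C$. For every $h$, concentrability gives $\mathbb E_\pi\rho_h\le C\,\mathbb E_\beta\rho_h\le C$.

Let $\bar\rho$ be the average of $\rho_2,\dots,\rho_H$. By the AM–GM inequality, $W_H^\pi\le C\bar\rho^{H-1}$. By Markov's inequality, $\Pr_\pi[\bar\rho>C/\varepsilon]\le\varepsilon$. Hence
$$J_B\ge\mathbb E_\pi\big[R\,\mathbf 1\{W_H^\pi\le B\}\big]\ge J(\pi)-\varepsilon.\qquad∎$$

### A.2 Proof of Lemma 2

Treat each pair $(z,a)$ separately, multiplying $\omega$ by the indicator of that pair. It suffices to prove the bound $O(d\sqrt{\Omega\log n/n})$ for one pair. The second moments of the restricted weights sum to at most $\Omega$, so Cauchy–Schwarz then gives the lemma.

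For an interval $I$, let $\sigma_I$ denote clipping to $I$. With $\tilde x=(1,x)$, we have $g=\sigma_{I^*}(\langle\vartheta^*,\tilde x\rangle)$ for some $I^*\subseteq[0,1]$ and $\|\vartheta^*\|\le2d$. Define
$$\ell_I(t,y)=\int_0^t(\sigma_I(r)-y)\,dr .$$
In $t$, this function is convex and $1$-Lipschitz, and its derivative is $1$-Lipschitz.

For each $I\subseteq[0,1]$ with endpoints in $\frac1n\mathbb Z$, minimize the empirical mean of $\omega\,\ell_I(\langle\vartheta,\tilde x\rangle,y)$ over $\|\vartheta\|\le2d$. Use the first half of the sample and $n$ steps of projected gradient descent with averaging. This gives a candidate $\sigma_I(\langle\hat\vartheta_I,\tilde x\rangle)$. Return the candidate with the least weighted squared error on the second half.

Fix a grid interval $I$ with $\|\sigma_I-\sigma_{I^*}\|_\infty\le1/n$. The expected optimization error is $O(d\sqrt{\Omega/n})$. By symmetrization and the contraction inequality, so is the expected uniform deviation of the empirical loss. Writing $t=\langle\hat\vartheta_I,\tilde x\rangle$ and $t^*=\langle\vartheta^*,\tilde x\rangle$, we obtain
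$$\mathbb E\big[\omega(\ell_I(t,y)-\ell_I(t^*,y))\big]=O(d\sqrt{\Omega/n}).$$
Convexity and smoothness give
$$\ell_I(t,y)-\ell_I(t^*,y)\ge(\sigma_I(t^*)-y)(t-t^*)+\tfrac12\big(\sigma_I(t)-\sigma_I(t^*)\big)^2 .$$
The conditional mean of $y$ is $\sigma_{I^*}(t^*)$, and $|t-t^*|\le6d$. So the first term on the right has weighted expectation at least $-6d\sqrt\Omega/n$. This candidate therefore has error $O(d\sqrt{\Omega/n})$.

There are at most $(n+1)^2$ candidates, and each weighted squared loss lies in $[0,\omega]$. By symmetrization and the maximal inequality for a finite class, selection adds $O(\sqrt{\Omega\log n/n})$. ∎

### A.3 Proof of Theorem 1

A *controller* is any rule, possibly history dependent, that obeys (2). Its *payoff* is its expected reward on episodes in which it never stops. Since $R\ge0$, the value $J(\hat\pi)$ is at least the payoff of $\hat\pi$.

**Change of measure.** Fix a controller and a sequence $s_1,a_1,\dots,s_h,a_h$. Let $\Phi_h(w)$ be the probability that the controller, when shown these states, plays these actions without stopping and ends with counter $w$. By (2),
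$$\sum_w\Phi_h(w)/w\le\pi_\beta(a_h|s_h)\sum_w\Phi_{h-1}(w)/w .$$
Thus $\sum_w\Phi_h(w)\le\min\{1,\ eB\prod_{t\le h}\pi_\beta(a_t|s_t)\}$. Integrating over the transitions gives, for $f\ge0$,
$$\mathbb E\big[f(s_h,a_h);\ \text{not stopped through step }h\big]\le\mathbb E_\beta[\omega_hf(s_h,a_h)]. \tag{3}$$
Moreover $\mathbb E_\beta\prod_{t\le h}\pi_\beta(a_t|s_t)^{-1}\le N$, so
$$\mathbb E_\beta\omega_h^2\le\Omega:=e^2B\min\{B,N\}.$$

**Controllers nearly attain $J_B$.** Given $\pi$, put $\bar W_h=\min\{W_h^\pi,B\}$. Let a controller play $a_h$ with probability $\pi_\beta(a_h|s_h)\bar W_h/\bar W_{h-1}$, but stop instead whenever this would give $\bar W_h<\varepsilon$. These probabilities sum to at most one, because
$$\sum_{a_h}\pi_\beta(a_h|s_h)\bar W_h\le\bar W_{h-1}. \tag{4}$$
Let $w_h$ be $w_{h-1}\bar W_h/\bar W_{h-1}$ rounded up to a power of $1+1/H$. Then $\bar W_h\le w_h\le e\bar W_h$, so $w_h\in\mathcal W$ and (2) holds.

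The payoff is $\mathbb E_\beta[\bar W_HR\,\mathbf 1\{\min_h\bar W_h\ge\varepsilon\}]$. By (4), $\bar W$ is a supermartingale under $\pi_\beta$. Applying this from the first time it falls below $\varepsilon$ shows that the indicator costs at most $\varepsilon$. So the supremum of the payoffs is at least $J_B-\varepsilon$.

**Error propagation.** Define
$$\Delta_h^2=\sum_{w'\in\mathcal W}\mathbb E_\beta\Big[\omega_h\big(\hat Q_h(\cdot,\cdot,w')-P_h\hat V_{h+1}(\cdot,w')\big)^2\Big].$$
For a controller, let $X_h$ be the expectation of $\hat V_h(s_h,w_{h-1})$ on the event that it has not stopped before step $h$. Then $X_1=\hat V_1(s_1,1)$, and $X_{H+1}$ is the payoff.

By (3) and Cauchy–Schwarz, every controller satisfies $X_{h+1}\le X_h+\Delta_h$. The controller $\hat\pi$ attains the maximum defining $\hat V_h$, so it also satisfies $X_{h+1}\ge X_h-\Delta_h$. Therefore
$$J(\hat\pi)\ge J_B-\varepsilon-2\sum_h\Delta_h .$$

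The function $\hat V_{h+1}$ takes values in $[0,1]$ and is independent of block $h$. The weight $\omega_h$ is determined before $s_{h+1}$ is drawn. Hence Lemma 2 applies and gives
$$\mathbb E\Delta_h^2=O\Big(|\mathcal W|\,d\sqrt{ZAH\,\Omega\log n/n}\Big).$$
Since $|\mathcal W|=O(H\log(eB/\varepsilon))$, the stated sample size makes this at most $(\varepsilon/2H)^2$. The last claim of the theorem follows from Lemma 1. ∎

### A.4 Proof of Proposition 1

For $\pi\in\Pi$ and $f\in\mathcal F^H$, let $y_h=f_{h+1}(s_{h+1},\pi(s_{h+1}))$ for $h<H$, and let $y_H=R$. Let $g_h\in\mathcal F$ be the conditional mean of $y_h$ given $(s_h,a_h)$.

For $g\in\mathcal F$, the excess loss $G=(g-y_h)^2-(g_h-y_h)^2$ satisfies $|G|\le1$, $\mathbb EG=\mathbb E_\beta(g-g_h)^2$ and $\mathbb EG^2\le4\mathbb EG$. These functions are computed from $\mathrm{poly}(d,Z,A)$ real parameters by that many arithmetic operations and comparisons. Their pseudo-dimension is therefore $\mathrm{poly}(d,Z,A)$ (Goldberg and Jerrum 1995).

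The localized deviation bound for such classes (Bartlett, Bousquet, and Mendelson 2005) gives, with probability at least $1-1/n$ and uniformly in $h,\pi,f,g$,
$$|\hat{\mathbb E}G-\mathbb EG|\le\tfrac12\mathbb EG+\delta,\qquad\delta=\mathrm{poly}(d,Z,A,H)\log n/n .$$

Call $f$ *plausible* for $\pi$ if each $f_h$ minimizes the empirical squared error for $y_h$ over $\mathcal F$ to within $\delta$. On the event above, $Q^\pi$ is plausible, and every plausible $f$ has $\mathbb E_\beta(f_h-g_h)^2\le4\delta$.

Let $\underline J(\pi)$ be the infimum of $f_1(s_1,\pi(s_1))$ over plausible $f$. Since $f_1(s_1,\pi(s_1))-J(\pi)=\sum_h\mathbb E_\pi(f_h-g_h)$,
$$J(\pi)-2H\sqrt{C_\pi\delta}\le\underline J(\pi)\le J(\pi).$$
Return a policy that maximizes $\underline J$ to within $1/n$. ∎

### A.5 A Hidden Bit

**Lemma 3.** *Under Assumption 1, for every constant $c$ and all large $d$, there are $\eta=o(1/\log^2d)$, distributions $\mathcal X^0$ and $\mathcal X^1_k$ on the unit ball of $\mathbb R^d$, and vectors $\theta_k$ with $\|\theta_k\|\le d$, such that:*

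*(i) For every key $k$, the output $\sigma(\langle\theta_k,x\rangle)$ always equals $1$ under $\mathcal X_k^1$. Under $\mathcal X^0$ it lies in $\{0,1\}$ and equals $1$ with probability at most $\eta$.*

*(ii) For a uniform key, no circuit of size $d^c$ distinguishes $d^c$ samples of $\mathcal X_k^1$ from samples of $\mathcal X^0$ with advantage above $\eta$.*

*Proof.* Choose $\alpha\in(1/\xi,2)$. Put $m=\lceil(\log d)^\alpha\rceil$ and $\eta=5/m^2$. For $(u,v)\in\mathbb Z_q^m\times\mathbb Z_q$, with residues taken in $\{0,\dots,q-1\}$, define the integer
$$T=v+\sum_{i=1}^m(-u_ik_i\bmod q).$$
Then $T\equiv v-\langle u,k\rangle\pmod q$.

Let $t=\lceil\sqrt{(m+1)\ln m}\rceil$. For uniform $(u,v)$, Hoeffding's inequality shows that $T$ is within $tq$ of its mean, except with probability $2/m^2$. Cover this window by $2t+1$ consecutive intervals $[jq,(j+1)q)$, indexed by $j\in\mathcal J$, and set
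$$G(T)=\prod_{j\in\mathcal J}\big(2T-2jq-2m^2-1\big)\big(2T-2(j+1)q+2m^2+1\big).$$

The value $G(T)$ is an odd integer, so $\sigma(G(T))\in\{0,1\}$. It is negative exactly when $T$ lies in one of the covering intervals at distance more than $m^2$ from every multiple of $q$. Thus $\sigma(G(T))=1$ for every LWE sample with $|e|\le m^2$. For a uniform sample, $\sigma(G(T))=1$ has probability at most $2/m^2+(2m^2+1)/q\le\eta$.

Let $\chi$ consist of a constant $1$ and the one-hot encodings of $u_1,\dots,u_m,v$, all divided by $m+2$. Then $\|\chi\|\le1$, and each of the $4t+2$ factors of $G$ is a linear form in $\chi$ of norm $\mathrm{poly}(m)$. Let $x=\chi^{\otimes(4t+2)}$, and let $\theta_k$ be the tensor product of these forms. Then $\langle\theta_k,x\rangle=G(T)$, and the map $(u,v)\mapsto x$ does not depend on $k$.

Both the dimension of $x$ and $\|\theta_k\|$ are at most $\exp(O(\sqrt m\log^{3/2}m))$. This is at most $d$ because $\alpha<2$. Pad with zeros to dimension $d$.

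Let $\mathcal X^0$ be the law of $x$ for a uniform sample. Let $\mathcal X_k^1$ be its law for an LWE sample conditioned on $|e|\le m^2$. This proves (i).

The conditioning changes the law of $d^c$ samples by at most $2d^ce^{-m^2/2}\le m^{-2}$ in total variation. The feature map has circuits of size $\mathrm{poly}(d)$. Since $\alpha\xi>1$, the bound $2^{m^\xi}$ exceeds every polynomial in $d$, and (ii) follows from Assumption 1. ∎

### A.6 Trapped Doors

A *template* is a tabular MDP on labels with a Markov behavior policy and two additional features. First, $D$ of its first actions are designated as *doors*. Second, its last step has two tables of success probabilities, $r^0(z,a)\le r^1(z,a)$. Writing $H$ for its horizon, put
$$\kappa=\mathbb E_\beta\big[\mathbf 1\{a_1\text{ is a door}\}\,(r^1-r^0)(z_H,a_H)\big].$$

Given a set $S$ of *trapped* doors and keys $k_2,\dots,k_H$, define an MDP as follows.

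- Labels evolve as in the template, and $x_1=0$.
- Set $b_2=0$ if $a_1\in S$, and $b_2=1$ otherwise.
- For $2\le h\le H$, draw $x_h$ from $\mathcal X^0$ if $b_h=0$ and from $\mathcal X^1_{k_h}$ if $b_h=1$. Set $b_{h+1}=\sigma(\langle\theta_{k_h},x_h\rangle)$.
- The reward is Bernoulli with mean $r^{b_{H+1}}(z_H,a_H)$.

The state is $(z_h,x_h)$, and the bits are not part of it. This is a clipped linear MDP, because each transition depends on $x_h$ only through $b_{h+1}$. Lemma 3(i) gives two facts.

**(F1)** After a first action outside $S$, the table $r^1$ is used, and $x_h\sim\mathcal X^1_{k_h}$ independently of the randomness driving the labels. Consider a policy $\pi$ that depends only on labels and starts outside $S$. Its density ratio at step $h$ is at most
$$\max_{z,a}\frac{\Pr_\pi[z_h=z,\ a_h=a]}{\Pr_\beta[z_h=z,\ a_h=a,\ a_1\notin S]} .$$

**(F2)** After a trapped door, the table $r^0$ is used with probability at least $1-H\eta$. The features, and hence this event, are independent of the randomness driving the labels.

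Define the *null data* by running the template under $\pi_\beta$ with the table $r^1$, and drawing $x_2,\dots,x_H$ independently from $\mathcal X^0$. Their law does not depend on $S$.

**Lemma 4.** *Let $n\le d^c$ and let the keys be independent and uniform. For every $S$, a circuit of size $d^c$ distinguishes $n$ behavior trajectories from null data with advantage at most $n\kappa+H\eta$.*

*Proof.* First draw every reward from $r^1$. Under the natural coupling, this changes the data with probability at most $n\kappa$. The features now affect nothing except later features.

Let $\mathcal H_h$ be this modified law with all features after step $h$ replaced by independent draws from $\mathcal X^0$. Then $\mathcal H_H$ is the modified law and $\mathcal H_1$ is the null law.

In $\mathcal H_h$, the feature $x_h$ affects nothing else. So $\mathcal H_h$ and $\mathcal H_{h-1}$ differ only in whether the trajectories with $b_h=1$ draw $x_h$ from $\mathcal X^1_{k_h}$ or from $\mathcal X^0$. Everything else, including the bits $b_h$, is independent of $k_h$. Condition on it and hard-wire it into the circuit. Lemma 3(ii) then bounds the advantage at this step by $\eta$. Summing over $h$ proves the lemma. ∎

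On null data, a learner chooses some door $j$ with probability at most $1/D$. Trap all doors except $j$, apply Lemma 4 with a larger constant $c$, and fix the keys by averaging. This gives an MDP in which
$$\Pr[\text{the learner chooses the untrapped door}]\le1/D+n\kappa+H\eta . \tag{5}$$

### A.7 Proofs of Theorem 2 and Corollary 1

Fix $B\ge1$, and put $D=\lceil4/\varepsilon\rceil$ and $K=\lceil4(H+1)/\varepsilon\rceil$. We construct a decoy that behaves almost like $M$ under $\pi_\beta$, but in which no policy earns much more than $J_B(M)$.

**Step 1: Duality.** Let $\mathbb P_\pi$ be the law of the trajectory $\tau=(z_1,a_1,\dots,z_H,a_H,R)$ in $M$. These laws form a compact convex set. Let $\psi$ range over functions with $0\le\psi(\tau)\le R$. Minimizing separately for each $\tau$ gives
$$J_B=\max_\pi\sum_\tau\min\{\mathbb P_\pi(\tau),B\,\mathbb P_\beta(\tau)\}R=\max_\pi\min_\psi\big(\mathbb E_\pi[R-\psi]+B\,\mathbb E_\beta\psi\big).$$
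By the minimax theorem, there is a $\psi$ such that
$$U+B\kappa_0=J_B,\qquad\text{where }U=\max_\pi\mathbb E_\pi[R-\psi],\quad\kappa_0=\mathbb E_\beta\psi . \tag{6}$$

**Step 2: A small memory.** Let $U_h\in[0,1]$ be the largest conditional expectation of $R-\psi$ that any continuation achieves from the history ending at $z_h$. Thus $U_1=U$ and $U_{H+1}=R-\psi$. For every history and action, the conditional mean of $U_{h+1}$ is at most $U_h$.

Let $y_h$ be $U_h$ rounded up to a multiple of $1/K$. The conditional mean of $y_{h+1}$ is then at most $y_h+1/K$. Since $R\in\{0,1\}$, we also have $R-\psi\le y_{H+1}\le R$.

Write $z_{H+1}=R$. Define a transition kernel on pairs $(z,y)$ as the conditional law under $\pi_\beta$ of $(z_{h+1},y_{h+1})$ given $(z_h,y_h,a_h)$. If the conditioning event has probability zero, draw $z'\sim P_h(\cdot|z,a)$ and set $y'=0$. This kernel has three properties.

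1. From every $(z,y,a)$, the next state $z'$ has law $P_h(\cdot|z,a)$.
2. From every $(z,y,a)$, we have $\mathbb Ey'\le y+1/K$.
3. Running $\pi_\beta$ with this kernel from $(z_1,y_1)$ reproduces the law of $(z_h,y_h)$ for every $h$.

The first two follow by averaging over histories. The third follows by induction, because $\pi_\beta$ depends only on $z_h$.

At the last step, let $r^1$ and $r^0$ be the means of $R$ and of $y_{H+1}$ under the kernel. By property 3, $\mathbb E_\beta(r^1-r^0)\le\kappa_0$. By property 2, every policy started at $(z_1,y_1)$ earns at most
$$U+(H+1)/K\le U+\varepsilon/4 \tag{7}$$
under the table $r^0$.

**Step 3: The template.** Add a first step with $D$ doors and one *side action*, among which the behavior policy chooses uniformly. Every door leads to $(z_1,y_1)$, after which the kernel of Step 2 applies.

With probability $1-1/D$, the side action leads to an absorbing label with zero reward. Otherwise it draws $(t,y)$ uniformly from $\{1,\dots,H\}\times\{0,1/K,\dots,1\}$ and runs $M$ in waiting labels $(z,t,y)$. On reaching step $t$ of $M$ in state $z$, the label becomes $(z,y)$ and the kernel of Step 2 takes over.

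The behavior policy acts on $z$ as $\pi_\beta$ does. The template has horizon $H+1$ and $O(ZHK)$ labels, and it satisfies $\kappa\le\kappa_0$. The family consists of the MDPs of Appendix A.6 in which exactly one door is untrapped.

**Part (a).** By property 1 and (F1), the untrapped door leads to a copy of $M$. Choosing it multiplies the probability ratio by $D+1$. So the member's clipped value at level $(D+1)B'$ is at least $J_{B'}(M)$, for every $B'$.

Through the side action, the behavior policy reaches label $(z,y)$ and plays $a$ at step $h$ of $M$ with probability at least
$$\frac{\mu_h^{\pi_\beta}(z,a)}{(D+1)\,D\,H\,(K+1)} .$$
The policy that takes the untrapped door and then follows $\pi$ does so with probability at most $\mu_h^\pi(z,a)$. By (F1), its concentrability is $O(C_\pi H^2/\varepsilon^3)$.

**Part (b).** Take $B=n$. By (7) and (F2), any policy earns at most $U+\varepsilon/4+(H+1)\eta$ after a trapped door. After the side action it earns at most $1/D\le\varepsilon/4$. With (5), some member therefore satisfies
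$$\mathbb EJ(\hat\pi)\le U+n\kappa_0+\varepsilon/2+2(H+1)\eta .$$
By (6), $U+n\kappa_0=J_n(M)$. Since $H/\varepsilon\le\log^2d$, we have $(H+1)\eta\le\varepsilon/4$ for large $d$. This proves Theorem 2. ∎

**Corollary 1.** Take $B=n/\varepsilon$. By (6), $n\kappa_0\le\varepsilon$. If all doors are trapped, the optimal value is at most $J_B(M)+\varepsilon$, so $\ell$ exceeds this number with probability at most $\varepsilon$.

Apply Lemma 4 twice, passing through the null data to a member of the family. The probability grows by at most $2\varepsilon+2(H+1)\eta\le3\varepsilon$. Fix the keys by averaging. ∎

### A.8 Proof of Theorem 3

Put $p=4\varepsilon$ and $\rho=16H\varepsilon/C$. The hypothesis reads $1\le n\le(2\rho)^{-H}$, so $\rho\le1/2$. We use the following template.

- At step 1 there are two doors, each with behavior probability $1/C$. A side action has the remaining probability, which is at least $1/2$.
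- A door leads to the label *lock* with probability $p$, and otherwise to the absorbing label *win*.
- The side action leads to the absorbing label *lose* with probability $1/2$. Otherwise it draws $t$ uniformly from $\{2,\dots,H\}$, waits in a label that records $t$, and arrives at *lock* at step $t$.
- Steps $2,\dots,H$ have two actions. At *lock*, the action *go* has behavior probability $\rho$ and stays at *lock*, while the other action leads to *lose*. At all other labels the action has no effect, and the behavior policy always plays the first one.
- The table $r^1$ equals $1$ at *win* and at (*lock*, *go*), and equals $0$ elsewhere. The table $r^0$ is the same, except that it equals $0$ at (*lock*, *go*).

The family consists of the MDPs of Appendix A.6 with exactly one trapped door.

**Coverage.** Let $\pi^*$ take the untrapped door, play *go* at *lock*, and play the first action elsewhere. It lies in $\Pi$ and has value $1$, so it is optimal.

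We apply (F1). At step 1 and at *win*, the ratio is at most $C$. At each step $h\ge2$, the policy $\pi^*$ is at (*lock*, *go*) with probability $p$. The behavior policy gets there through the side action with probability at least $\rho/(4H)=p/C$. Hence $C_{\pi^*}\le C$.

**Loss.** The two tables differ only at (*lock*, *go*). Therefore
$$\kappa=\frac2C\,p\,\rho^{H-1}=\frac{\rho^H}{2H},\qquad n\kappa\le\frac1{16}.$$
For large $d$ we have $H\eta\le1/16$. By (5), on some member the learner misses the untrapped door with probability at least $3/8$.

The side action loses at least $1/2\ge p$. After the trapped door, the reward is zero whenever the label *lock* is entered and the table $r^0$ is used. By (F2), this has probability at least $p(1-H\eta)\ge3p/4$. The expected loss is therefore at least $\frac38\cdot\frac34\cdot4\varepsilon>\varepsilon$. ∎
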